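# Self-study and retrieval: When bounded-memory training on random chunks reduces to selecting them

Claude

*Autonomous unpublished manuscript*

## Abstract

A Cartridge is a small memory trained by self-study on randomly drawn chunks of a corpus. We ask what such training can compute. Our model allows any update rule that keeps $S$ bits of state and draws each chunk $R$ times on average, with replacement. Consider the questions that such a procedure still answers whenever a bounded number of relevant chunks are kept, whichever other chunks are deleted. On corpora of at most $n$ chunks, its accuracy on all these questions is matched, up to any fixed error, by retrieving $\tilde O(RS)$ chunks in $O(\log n)$ rounds, without knowing the questions. A recurrent model can do this retrieval in $O(\log n)$ passes, and the dependence on $RS$ is optimal up to logarithms. For tasks with unique answers on a deletion-closed family of corpora, we drop the bound on relevant chunks and prove that self-study and retrieval are polynomially equivalent. The simulations are information-theoretic: their retrieval scores need not be efficiently computable.

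## 1 Introduction

When many questions concern one corpus, it can pay to prepare a compact representation of the corpus in advance. Eyuboglu et al. [1] do this with *self-study*. They repeatedly draw a short chunk, generate a conversation about it, and take a gradient step on a small KV cache, the *Cartridge*. The result matches in-context learning with far less memory.

They suggest that training compute substitutes for memory, and leave the relationship with recurrent models for future work. Their own analysis compares particular update rules on associative recall. It does not say what a better loss, optimizer or data generator could achieve. Nor does it say what it costs to connect facts that never share a chunk.

We study all update rules at once. We fix only the number of epochs $R$, the number of state bits $S$, and the sampling of chunks with replacement. The main proof has two steps.

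1. **Scoring chunks** (Section 4.1). From the procedure we derive a score for single chunks. The scores bound the joint effect of adding several chunks, and they sum to $\tilde O(RS)$ over any corpus.
2. **Reweighting** (Section 4.2). Softmax sampling with these scores finds small subcorpora to which any few further chunks add almost nothing.

**Results.** Here $\tilde O$ hides logarithms in $n$, $R$ and $S$.

- **First**, suppose the procedure's success on a question survives every deletion that spares $t$ particular chunks. For fixed $t$ and fixed error, retrieving $\tilde O(RS)$ chunks in $O(\log n)$ rounds does as well, for all such questions (Theorem 1).
- **Second**, for tasks with unique answers on a deletion-closed family of corpora, the cost of retrieval characterizes the least possible $RS$. Up to factors polynomial in the chunk length, the relation is linear when answers rest on boundedly many chunks, and polynomial in general (Theorem 2, Corollary 1).
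- **Third**, deciding whether two documents share one of $N$ keys requires $RS\log(2R)=\Omega(N)$, while $RS=O(N)$ suffices (Theorem 3). This shows that the first result is tight up to logarithms.

The bounds are informative when $RS$ is small compared with the number of chunks, as for a fixed memory and a growing corpus. They do not constrain the experiments of [1], whose Cartridges have more bits than their corpora.

## 2 Preliminaries

### 2.1 Related work

**Cartridges and cache compression.** Later work scales Cartridges to document collections [2] and builds compact caches faster [3]. Theory in this area bounds the size of a cache that approximates an attention head [4, 5]. Our subject is the training process that has to find the cache.

**Computation from random samples.** The closest work concerns the random-query model of Raz and Zhan [6], who proved zero-error time–space lower bounds from sensitivity. Dinur [7] proved bounded-error lower bounds from total influence, and also for Majority. Both rest on the principle that a small memory rarely notices one missing item. Our Lemma 5 is a version of that principle.

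Our new ingredients are control over the joint *insertion* of several items and the general simulation that follows from it. We also obtain a near-quadratic bounded-error lower bound for set disjointness in their model, where the influence bound gives nothing. Memory–sample tradeoffs for specific planted problems appear in [8, 9].

**Recurrent models that reread.** Arora et al. [10] relate recall to set disjointness and show that repeating the context helps recurrent models.

**Borrowed tools.** The reweighting scheme is Clarkson's [11], analyzed with the sampling argument of Gärtner and Welzl [12]. Assadi, Karpov and Zhang [13] implement it in streams for LP-type problems. There the problem supplies a violation test, whereas we extract one from an arbitrary training procedure. We also use the product structure of transcripts, as in [14], and a form of Jayram's Hellinger inequality [15], which we prove.

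### 2.2 Problem setup

Let $\mathcal U$ be a finite set of possible chunks, which may carry position labels. Put $b=\lceil\log_2(|\mathcal U|+1)\rceil$. A *corpus* is a set $\mathcal C\subseteq\mathcal U$ of at most $n$ chunks, where $2\le n\le|\mathcal U|$. We write $H+c$ and $H-c$ for adding and removing a chunk.

**Definition 1.** A *task* consists of a family $\mathcal X$ of corpora that is closed under taking subsets, and an answer $f_q(\mathcal C)$ for each question $q$ and each $\mathcal C\in\mathcal X$. It is *$t$-local* if for all $q$ and $\mathcal C$ there is a *witness* $W\subseteq\mathcal C$ with $|W|\le t$ such that
$$f_q(G)=f_q(\mathcal C)\quad\text{whenever } W\subseteq G\subseteq\mathcal C.$$
An algorithm *solves* the task if, on every $\mathcal C\in\mathcal X$, it builds a representation before seeing $q$ and then answers each $q$ correctly with probability at least $2/3$.

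> **Example: Multi-hop recall.** Let the chunks be key–value pairs with distinct keys. Following $t$ successive lookups, and answering "none" if the chain breaks, is $t$-local. Deciding whether two documents share a key is 2-local. Counting the chunks is not $t$-local for any $t<n$.

### 2.3 Retrieval and recurrent models

Every algorithm may use a random seed that is independent of the corpus and is not charged as memory.

A *retrieval algorithm* has $r$ rounds of width $u$. In each round it chooses logits $\lambda:\mathcal U\to\mathbb R$, depending on its seed and on what it has retrieved. It receives $u$ independent chunks from the softmax distribution $\pi(c)\propto e^{\lambda(c)}$ on $\mathcal C$, or nothing if $\mathcal C$ is empty. Its cost is $ru$.

A *recurrent model* scans the corpus in an arbitrary given order, possibly several times, and updates a finite state by an arbitrary rule.

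## 3 The self-study model

### 3.1 Formalizing self-study

**Definition 2.** For integers $R,S\ge1$, an *$(R,S)$-procedure* has at most $2^S$ states and a seed $\omega$ that determines the initial state. Each $c\in\mathcal C$ arrives at the times of an independent rate-one Poisson process $N_c$ on $[0,R)$. At an arrival, the next state is drawn from a distribution that depends measurably on the current state, the chunk, the time and $\omega$.

We write $\mathsf L(\mathcal C)$ for the joint law of $\omega$ and the final state. A response is any randomized function of this pair and the question.

The procedure thus sees a Poisson number of independent uniform chunks, with mean $R|\mathcal C|$. Its state includes the Cartridge, the optimizer and any minibatch buffer. The update rule absorbs the frozen model, the generation of conversations and the loss. We idealize [1] in three ways: chunks are fixed in advance, the step count is Poisson, and any corpus-dependent initialization must be built from arrivals.

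Write $d(G,G')$ for the total variation distance between $\mathsf L(G)$ and $\mathsf L(G')$. If the procedure solves a task, then for $G,G'\in\mathcal X$,
$$f_q(G)\ne f_q(G')\quad\Longrightarrow\quad d(G,G')\ge 1/3. \tag{1}$$

### 3.2 Implementing retrieval

**Proposition 1.** Retrieval with $r$ rounds of width $u$ is simulated exactly by a recurrent model with $r$ passes and $rub$ bits. For $\eta\in(0,1)$, it is simulated with failure probability at most $\eta$ by an $(r\lceil\ln(ru/\eta)\rceil,\ rub)$-procedure.

*Proof.* For each draw, let the seed assign independent Gumbel variables $g_c$ to all chunks. The maximizer of $\lambda(c)+g_c$ over $\mathcal C$ has the softmax law. Keep one slot per draw, holding the best chunk seen so far in that draw's round. The logits can be recomputed from earlier slots.

A recurrent model completes a round in one pass. A procedure spends $\lceil\ln(ru/\eta)\rceil$ epochs on each round, and so misses each true maximizer with probability at most $\eta/(ru)$. ∎

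## 4 Select: A retrieval method derived from self-study

**Motivating observations.** It is tempting to score a chunk by its effect on the final Cartridge. This fails, because two chunks may change the result together although neither does alone. For them to interact, however, the state must retain something about one until the other arrives. We therefore measure retention over all time scales. Short intervals are discounted, since a partner rarely arrives during them.

### 4.1 Scoring chunks

For an interval $J=[\tau,\tau')$, let $Z_J^-$ and $Z_J^+$ be the states just before $\tau$ and $\tau'$. Let $N_B[J]$ be the labelled arrivals of the chunks of $B$ during $J$. For $B\subseteq G$, define the following mutual information, in nats, in the run on $G$:
$$\iota_G(B,J)=I\big(N_B[J];\,Z_J^+\mid Z_J^-,\omega\big).$$

Let $\mathcal D$ consist of the dyadic intervals in $[0,R)$ of lengths $1,\frac12,\dots,2^{-L}$. For $c\in G$, put
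$$v_G(c)=\sum_{J\in\mathcal D}|J|\,\iota_G(\{c\},J).$$

Given an integer $t\ge1$ and $\delta\in(0,1)$, take $L=\lceil\log_2(2t^2R/\delta)\rceil$. The *score* is $s_H(c)=0$ for $c\in H$, and otherwise
$$s_H(c)=\min\{1,\ 400\,t^2\delta^{-2}\,v_{H+c}(c)\}.$$

**Lemma 1.** Let $m=400\,t^2\delta^{-2}(L+1)RS$. For all $G,H,W\subseteq\mathcal U$ with $|W|\le t$,
$$d(H,H\cup W)\le\tfrac34\delta+\sum_{c\in W}s_H(c), \tag{2}$$
$$\sum_{c\in G}s_{G-c}(c)\le m. \tag{3}$$

This is the main technical step. It is proved in Appendix A.3.

### 4.2 Reweighting

> **Algorithm 1: Select**
>
> For $i=1,\dots,r$:
> 1. Set $\lambda_i(c)=\sum_{j<i}s_{H_j}(c)$.
> 2. Retrieve $u$ chunks with logits $\lambda_i$, and let $H_i$ be the set obtained.
>
> Return $H_1,\dots,H_r$.

All our statements are trivial for an empty corpus, so assume $\mathcal C\neq\emptyset$.

**Lemma 2.** Let $s_H:\mathcal U\to[0,1]$ be any scores that vanish on $H$ and satisfy (3). Put $\Phi_i=\sum_{c\in\mathcal C}\exp\big(\sum_{j\le i}s_{H_j}(c)\big)$. Then $\mathbb E\,\Phi_r\le n\,e^{2rm/u}$.

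*Proof.* Condition on the first $i-1$ rounds, and let $\pi_i$ be the next sampling distribution. Draw $c_0,\dots,c_u$ independently from $\pi_i$. Let $G$ be the set of all draws, and $G_k$ the set obtained by omitting draw $k$.

If $c_k$ occurs more than once, then $s_{G_k}(c_k)=0$. Otherwise $G_k=G-c_k$. Hence $\sum_k s_{G_k}(c_k)\le m$, and exchangeability gives
$$\mathbb E\sum_c\pi_i(c)\,s_{H_i}(c)\le \frac m{u+1}.$$
Since $e^s\le1+2s$ on $[0,1]$, the conditional expectation of $\Phi_i$ is at most $(1+2m/u)\Phi_{i-1}$. Finally, $\Phi_0\le n$. ∎

## 5 Results

### 5.1 Simulating self-study

The first theorem assumes no task and no correctness guarantee.

**Theorem 1.** Fix an $(R,S)$-procedure, an integer $t\ge1$ and $\delta\in(0,1)$. There is a retrieval algorithm with
$$r=O(t\delta^{-1}\log n),\qquad u=O\big(t^3\delta^{-3}RS\log(2tR/\delta)\big)$$
whose retrieved sets satisfy, on every corpus $\mathcal C$,
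$$\mathbb E\ \max_{W\subseteq\mathcal C,\ |W|\le t}\ \frac1r\sum_{i=1}^r d(H_i,H_i\cup W)\le\delta. \tag{4}$$

In particular, fix any question and any grading of responses in $[0,1]$. Suppose there is a set $W\subseteq\mathcal C$ with $|W|\le t$ such that the procedure has expected grade at least $\alpha$ on every $G$ with $W\subseteq G\subseteq\mathcal C$. Then running it on a uniformly chosen $H_i$ alone gives expected grade at least $\alpha-\delta$.

*Proof.* Run Select with $r=\lceil 8t\ln n/\delta\rceil$ and $u=\lceil16tm/\delta\rceil$. By Lemma 2 and Jensen's inequality,
$$\mathbb E\max_{c\in\mathcal C}\frac1r\sum_i s_{H_i}(c)\le\frac{\ln\mathbb E\Phi_r}{r}\le\frac{\ln n}r+\frac{2m}u\le\frac\delta{4t}.$$
Averaging (2) over $i$ now gives (4). For the last claim, the expected grade on $H_i$ is at least $\alpha-d(H_i,H_i\cup W)$. ∎

Fix $t$ and $\delta$. By Proposition 1, a recurrent model with $O(\log n)$ passes and $\tilde O(RSb)$ bits can produce an $S$-bit Cartridge with this guarantee. For comparison, directly replaying the training samples makes the product of passes and stored chunks about $R|\mathcal C|$. Theorem 1 replaces $|\mathcal C|$ by $S$, up to logarithms.

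### 5.2 Characterizing the tasks that self-study solves

**Theorem 2.** Suppose an $(R,S)$-procedure solves a task in the sense of Definition 1. Then a retrieval algorithm finds, on every $\mathcal C\in\mathcal X$ and with probability at least $0.9$, a subcorpus $H$ with $f_q(H)=f_q(\mathcal C)$ for all $q$ simultaneously.

- **(a)** If the task is $t$-local, $O(t\log n)$ rounds and cost $O(t^4RS\log(2tR)\log n)$ suffice.
- **(b)** For every task, cost $O((RS)^8\log(2RS)\log^4n)$ suffices.

*Proof of (a).* Apply Theorem 1 with $\delta=1/100$, and let $H=\bigcup_iH_i$. With probability at least $0.9$, the maximum in (4) is at most $0.1$. Assume this event.

Fix $q$ and $G\in\{H,\mathcal C\}$, and let $W$ be a witness for them. Then $f_q(H_i\cup W)=f_q(G)$ for all $i$. By (1), at most $0.3r$ indices have $f_q(H_i)\ne f_q(G)$. So $f_q(H)$ and $f_q(\mathcal C)$ both equal the majority value of the $f_q(H_i)$. ∎

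Part (b) is proved in Appendix A.4.

**Corollary 1.** For a task, let $\kappa$ be the least $RS$ of a procedure that solves it. Let $\rho$ be the least cost of a retrieval algorithm that solves it. Then
$$\rho=O(b^5\kappa^8),\qquad \kappa=O(b^2\rho^2).$$
If the task is $t$-local, with $1\le t\le n$, then
$$\rho=O(t^4b^2\kappa),\qquad\kappa=O(t^3b^4\rho).$$

*Proof.* Storing the whole corpus shows that $\kappa\le nb\lceil\ln 3n\rceil=2^{O(b)}$. Theorem 2 therefore gives both bounds on $\rho$, and $\log\rho=O(b)$. For the general bound on $\kappa$, reduce the error by a constant number of repetitions and apply Proposition 1.

For the local bound on $\kappa$, we first reduce the number of rounds. Implement an optimal retrieval algorithm with Gumbel seeds. For $c\notin H$, let $s_H(c)$ be the probability that its run on $H+c$ retrieves $c$. Set $s_H=0$ on $H$. Then (3) holds with $m=\rho$.

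Fix the seed, and suppose no $c\in W\setminus H$ is retrieved in its run on $H+c$. By induction over the draws, each winner in $H$ beats every such $c$. The runs on $H$ and $H\cup W$ then coincide. A union bound gives (2) for the output laws of this algorithm.

The proofs of Theorems 1 and 2(a) now give a retrieval algorithm with $O(t\log n)$ rounds, width $O(t\rho)$ and success probability $0.9$. Proposition 1 with $\eta=0.1$ turns it into a procedure with $R=O(tb^2)$ and $S=O(t^2b^2\rho)$. ∎

### 5.3 Locating the compute/memory tradeoff frontier

In *set disjointness*, two documents hold key sets $X,Y\subseteq[N]$, with $N\ge4$. The corpus has a chunk $(\mathsf A,k)$ for each $k\in X$ and a chunk $(\mathsf B,k)$ for each $k\in Y$. The question is whether $X\cap Y=\emptyset$.

**Theorem 3.**

- **(a)** Every $(R,S)$-procedure that decides set disjointness with probability at least $0.6$ on all inputs has $RS\log(2R)=\Omega(N)$. This holds even if each absence is also shown as a chunk, so that every corpus has exactly $2N$ chunks.
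- **(b)** If $4\log_2N\le S\le N$, then $R=O(N/S)$ epochs suffice for success probability $2/3$.

Part (a) is proved in Appendix A.5.

*Proof of (b).* Split the keys into groups of at most $\lfloor S/4\rfloor$, and devote two epochs to each group. Store the group index, two bits per key in the group, and a flag recording whether a match has been seen. A common key is detected with probability at least $(1-e^{-2})^2>2/3$. There are no false positives. ∎

Set disjointness needs $\Omega(N)$ bits of public-coin, bounded-error communication [16]. A recurrent model therefore needs passes × bits $=\Omega(N)$. Retrieval needs cost $\Omega(N/\log N)$, since two parties can simulate a draw by exchanging their Gumbel maximizers. By (b), the factor $RS$ in Theorems 1 and 2(a) is thus optimal up to logarithms, throughout the stated range of $S$.

Part (a) also applies to the model of [6, 7]. Consider a branching program of length $T\ge N$ and width $2^S$ that decides disjointness, with error at most $1/3$, from independent uniformly random coordinates. Add a step counter and allow $\lceil10T/N\rceil$ epochs. By Chebyshev's inequality, fewer than $T$ samples arrive with probability below $0.06$. Hence
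$$T\,(S+\log T)\,\log(2T/N)=\Omega(N^2).$$

### 5.4 Ablating the assumptions

**Robustness to deletion is needed.** Suppose every present fact in set disjointness is promised to appear in $N$ distinct paraphrases. Each fact then arrives at rate $N$. Giving each key a time slot of length $2/N$ solves the problem with $R=2$ and $S=O(\log N)$. The communication bound remains $\Omega(N)$. So the simulation cannot extend to procedures that rely on such redundancy.

**One pass is not enough.** Let the corpus contain a subset of $N$ keys and at most one pointer. Ask whether the indicated key is present. This 2-local task takes four epochs and $O(\log N)$ bits: find the pointer, then the key. With the pointer last, a one-pass model must solve the Index problem and needs $\Omega(N)$ bits [17].

**Recurrent models can be stronger.** One pass and one bit compute the parity of $|\mathcal C|$. Every chunk is pivotal for this task, so Step 1 of Appendix A.4 forces $RS=\Omega(n)$.

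## 6 Discussion and conclusion

For answers that rest on a few chunks and survive deletion of the others, the power of self-study is that of adaptive retrieval. In our model, no choice of loss, optimizer or synthetic data changes this. On set disjointness, extra epochs do reduce the memory required, but only in proportion to their number, up to a logarithm.

The results have limits. The scores are defined by mutual information and may be expensive to compute. The simulation stores whole chunks, which costs a factor $b$ in bits. We do not know the best exponent in Theorem 2(b). Training that chooses its next chunk, or samples without replacement, falls outside the model, and is a natural place to look for stronger forms of self-study.

## References

[1] S. Eyuboglu et al. Cartridges: Lightweight and general-purpose long context representations via self-study. arXiv:2506.06266.

[2] M. Hardalov, G. Iglesias, A. de Gispert. Cartridges at scale. arXiv:2606.04557.

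[3] A. Zweiger, X. Fu, H. Guo, Y. Kim. Fast KV compaction via attention matching. arXiv:2602.16284.

[4] E. Liberty, A. Andoni, E. Kleiner. Nearly optimal attention coresets. arXiv:2605.05602.

[5] L. Haverbeck et al. The risk of KV cache compression. arXiv:2607.01520.

[6] R. Raz, W. Zhan. The random-query model and the memory-bounded coupon collector. ITCS 2020.

[7] I. Dinur. Time-space lower bounds for bounded-error computation in the random-query model. ECCC TR23-084; SODA 2024.

[8] S. Lovett, J. Zhang. Streaming lower bounds and asymmetric set-disjointness. FOCS 2023.

[9] S. Garg, J. Hastings, C. Pabbaraju, V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.

[10] S. Arora et al. Just read twice: Closing the recall gap for recurrent language models. arXiv:2407.05483.

[11] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. JACM, 1995.

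[12] B. Gärtner, E. Welzl. A simple sampling lemma. Discrete & Computational Geometry, 2001.

[13] S. Assadi, N. Karpov, Q. Zhang. Distributed and streaming linear programming in low dimensions. arXiv:1903.05617.

[14] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. JCSS, 2004.

[15] T. S. Jayram. Hellinger strikes back. APPROX–RANDOM 2009.

[16] B. Kalyanasundaram, G. Schnitger. The probabilistic communication complexity of set intersection. SIAM J. Discrete Math., 1992.

[17] I. Kremer, N. Nisan, D. Ron. On randomized one-round communication complexity. Computational Complexity, 1999.

## A Theoretical analysis: Deleting and inserting chunks

### A.1 Notation

For distributions on a finite set, let $h^2(P,Q)=1-\sum_z\sqrt{P(z)Q(z)}$. We use three standard facts: $h$ is a metric, $2h^2\le\mathrm{KL}$, and $\mathrm{TV}(P,Q)=\mathbb E_P(1-Q/P)_+$.

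For a fixed seed, $K_J^H(z,\nu)$ denotes the law of $Z_J^+$ when $Z_J^-=z$, the chunks of $H$ arrive at random, and $\nu$ is a prescribed list of additional labelled arrivals in $J$.

### A.2 Deleting chunks

**Lemma 3.** If $B_1,\dots,B_r\subseteq G$ and each chunk lies in at most $a$ of these sets, then $\sum_i\iota_G(B_i,J)\le aS$ for every interval $J$.

*Proof.* Order $G$. Put $X_c=N_c[J]$ and $V=(Z_J^-,\omega)$. These variables are mutually independent. Let $\beta_c=I(X_c;Z_J^+\mid V,X_{<c})$. By the chain rule, $\sum_c\beta_c$ is at most the entropy of $Z_J^+$, which is at most $S$.

By independence, $\beta_c=I(X_c;Z_J^+,X_{<c}\mid V)$. Dropping some of the earlier variables can only decrease this quantity. The chain rule within $B$ thus gives $\iota_G(B,J)\le\sum_{c\in B}\beta_c$. Now sum over the $B_i$. ∎

**Lemma 4.** Let $P$ and $Q$ be laws of a sequence of $k$ finite-valued variables, with conditional laws $P_j$ and $Q_j$ specified for every past. Let $D=\sum_jh^2(P_j,Q_j)$, evaluated along the sequence. Then for every $\gamma>0$,
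$$\mathrm{TV}(P,Q)\le7\sqrt{\mathbb E_PD}\qquad\text{and}\qquad\mathrm{TV}(P,Q)\le P[D>\gamma]+7\sqrt\gamma.$$

*Proof.* Work under $P$. Put $\Delta=\mathbb ED$ and $h_j^2=h^2(P_j,Q_j)$. Let $\xi_j=\sqrt{Q_j/P_j}-1$, evaluated at the $j$th outcome. Given the past, $\xi_j$ has mean $-h_j^2$ and second moment at most $2h_j^2$.

Let $M_j=\prod_{i\le j}(1+\xi_i)$. Let $\sigma$ be the first $j$ with $M_j>2$, or $k$ if there is none. Then
$$M_\sigma-1=\sum_{j\le\sigma}M_{j-1}(\xi_j+h_j^2)-\sum_{j\le\sigma}M_{j-1}h_j^2.$$
The first sum is a stopped martingale with variance at most $8\Delta$. The second has mean at most $2\Delta$. Whether or not $M_\sigma>2$, we have $(1-M_k)_+\le|M_\sigma-1|$. Therefore
$$\mathrm{TV}(P,Q)=\mathbb E(1-M_k^2)_+\le2\sqrt{8\Delta}+4\Delta.$$
This is at most $7\sqrt\Delta$ when $\Delta\le1/49$. For larger $\Delta$, the first bound is trivial.

For the second bound, let $Q'$ use $Q_j$ while $h_1^2+\dots+h_j^2\le\gamma$, and $P_j$ afterwards. This rule depends only on the past. The first bound gives $\mathrm{TV}(P,Q')\le7\sqrt\gamma$, and $Q'=Q$ on sequences with $D\le\gamma$. ∎

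**Lemma 5.** Let $B\subseteq G$ and $H=G\setminus B$. Let $\mathcal P$ be a fixed finite partition of $[0,R)$ into intervals $J$ with $|B||J|\le1$. Let $\Pi$ list the states at their endpoints. Compare the law of $(\omega,N_B,\Pi)$ in the run on $G$ with its law in the run on $H$, where $N_B$ is sampled but not shown. Their total variation distance, and hence $d(G,H)$, is at most
$$14\Big(\sum_{J\in\mathcal P}\iota_G(B,J)\Big)^{1/2}.$$

*Proof.* Given $\omega$ and $N_B$, the sequence $\Pi$ is a Markov chain. Its kernels are $K_J^H(\cdot,N_B[J])$ in the first run and $K_J^H(\cdot,\emptyset)$ in the second.

Fix $J$, $\omega$ and a starting state $z$. Let $\nu$ be distributed as $N_B[J]$. Put
$$\bar K=\mathbb E_\nu K_J^H(z,\nu),\qquad \eta=\mathbb E_\nu\, h^2\big(K_J^H(z,\nu),\bar K\big).$$
Since $\Pr[\nu=\emptyset]=e^{-|B||J|}$, we have $h^2(K_J^H(z,\emptyset),\bar K)\le e^{|B||J|}\eta$.

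In the run on $G$, the pair $(\omega,Z_J^-)$ is independent of $N_B[J]$. So the average of $2\eta$ over this pair is at most $\iota_G(B,J)$. The triangle inequality for $h$ gives, for an interval of any length,
$$\mathbb E\,h^2\big(K_J^H(Z_J^-,N_B[J]),\,K_J^H(Z_J^-,\emptyset)\big)\le(1+e^{|B||J|})\,\iota_G(B,J). \tag{5}$$
Under our hypothesis the factor is below 4. Apply Lemma 4 conditionally on $(\omega,N_B)$, with $P$ the run on $G$. Then average, using Jensen's inequality. ∎

### A.3 Inserting several chunks

**Lemma 6.** For any depth $L\ge0$ and disjoint $H,W$ with $|W|\le t$,
$$d(H,H\cup W)\le\tfrac12t^2R\,2^{-L}+20\,t\Big(\sum_{c\in W}v_{H+c}(c)\Big)^{1/2}.$$

*Proof.* **Step 1: Separate the arrivals.** Sample $N_W$. Call it *good* if no interval of length $2^{-L}$ in $\mathcal D$ contains arrivals of two different members of $W$. By a union bound, it fails to be good with probability at most
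$$R\,2^L\binom t2 2^{-2L}\le\tfrac12t^2R\,2^{-L}.$$

For $c\in W$, build a partition $\mathcal P_c\subseteq\mathcal D$ as follows. Start from the unit intervals. Keep halving any interval longer than $2^{-L}$ that contains an arrival of $W-c$. This partition depends only on $N_{W-c}$. An interval shorter than 1 can belong to it only if its parent contains such an arrival. Hence
$$\Pr[J\in\mathcal P_c]\le2t|J|\qquad\text{for all } J\in\mathcal D. \tag{6}$$

Say that $c$ *owns* the intervals of $\mathcal P_c$ in which it arrives. If $N_W$ is good, an interval owned by $c$ contains no arrival of $W-c$. Dyadic intervals are nested or disjoint, so intervals with different owners are then disjoint. Together they cover all arrivals of $W$.

**Step 2: Factor the likelihood ratio.** Fix $\omega$ and $N_W$. Along the run on $H$, define
$$\Lambda_c=\prod_{J\text{ owned by }c}\frac{K_J^H(Z_J^-,N_c[J])(Z_J^+)}{K_J^H(Z_J^-,\emptyset)(Z_J^+)}.$$
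The denominators are almost surely positive.

Suppose $N_W$ is good. Record the states at times $0$ and $R$ and at the endpoints of all owned intervals. The runs on $H$ and $H\cup W$ have the same kernels between owned intervals. On an owned interval, they differ only by the owner's arrivals. So the likelihood ratio of the two records, along the run on $H$, is $\prod_c\Lambda_c$.

For nonnegative numbers, $(1-\prod_c\Lambda_c)_+\le\sum_c(1-\Lambda_c)_+$. Averaging over $\omega$ and $N_W$ gives
$$d(H,H\cup W)\le\tfrac12t^2R\,2^{-L}+\sum_{c\in W}\mathbb E(1-\Lambda_c)_+. \tag{7}$$

**Step 3: Bound each factor.** Condition on $N_{W-c}$. This fixes $\mathcal P_c$ and is independent of the runs on $H$ and $H+c$. For the states at the endpoints of $\mathcal P_c$, the likelihood ratio of these two runs given $(\omega,N_c)$ is exactly $\Lambda_c$. Indeed, intervals with no arrival of $c$ contribute a factor of 1.

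The conditional expectation of $(1-\Lambda_c)_+$ is therefore the distance bounded in Lemma 5, with $G=H+c$ and $B=\{c\}$. Jensen's inequality and (6) give
$$\mathbb E(1-\Lambda_c)_+\le14\sqrt{2t\,v_{H+c}(c)}.$$
Substitute this in (7). Cauchy–Schwarz and $14\sqrt2<20$ finish the proof. ∎

*Proof of Lemma 1.* Each level of $\mathcal D$ has total length $R$. Lemma 3 therefore gives $\sum_{c\in G}v_G(c)\le(L+1)RS$, which implies (3).

For (2), we may assume that $W\cap H=\emptyset$ and that every score on $W$ is below 1. Put $x=\sum_{c\in W}s_H(c)$. Lemma 6 and the choice of $L$ give
$$d(H,H\cup W)\le\frac\delta4+\delta\sqrt x\le\frac\delta4+\frac{\delta(1+x)}2\le\frac34\delta+x.\qquad∎$$

### A.4 Tasks without small witnesses

*Proof of Theorem 2(b).* Put $k=1764RS$.

**Step 1: Few chunks are pivotal.** Call $c\in G$ *pivotal* for $q$ and $G\in\mathcal X$ if $f_q(G-c)\ne f_q(G)$. Apply (1) and Lemma 5 with the unit intervals. A pivotal chunk has $\sum_J\iota_G(\{c\},J)\ge42^{-2}=1/1764$. By Lemma 3, at most $k$ chunks are pivotal.

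**Step 2: Thinning.** Fix $q$, sets $F\subseteq G\in\mathcal X$, and sets $B_1,\dots,B_j$. Choose a minimal $G'$ with $F\subseteq G'\subseteq G$ and
$$f_q(G'\setminus B_i)=f_q(G\setminus B_i)\quad\text{for all }i.$$
By minimality, each chunk of $G'\setminus F$ is pivotal for some $G'\setminus B_i$. Thus $|G'\setminus F|\le jk$.

**Step 3: Insertions of any size.** Take the scores of Lemma 1 with $t=k$ and $\delta=1/6$. Let
$$A_F=\{c:\ s_F(c)\ge1/(6k)\}.$$
This set is disjoint from $F$. We claim that, for every $q$,
$$F\subseteq G\in\mathcal X,\quad G\cap A_F=\emptyset\quad\Longrightarrow\quad f_q(G)=f_q(F). \tag{8}$$
Indeed, Step 2 with $B_1=\emptyset$ thins $G$ to a set $F\cup W$ with the same answer and $|W|\le k$. By (2), $d(F,F\cup W)\le\frac18+\frac16<\frac13$. Now (1) proves the claim.

**Step 4: Selection.** The indicators of the sets $A_F$ satisfy (3) with $m'=6km=O(k^4\log k)$. Run Select with these indicators as scores, and with
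$$a=\lceil\ln28n\rceil,\qquad r=50a^2k^2,\qquad u=\lceil2rm'\rceil.$$
The cost is $O(k^8\log k\log^4n)$. By Lemma 2 and Markov's inequality, $\Phi_r\le28n$ with probability at least $0.9$. Assume this event. Then each chunk of $\mathcal C$ lies in at most $a$ of the sets $A_{H_i}$.

**Step 5: The majority is correct.** Let $H=\bigcup_iH_i$. Fix $q$ and $G\in\{H,\mathcal C\}$, and put $B_i=G\cap A_{H_i}$. By (8), $f_q(G\setminus B_i)=f_q(H_i)$.

Apply Step 2 with $F=\emptyset$ and the sets $\emptyset,B_1,\dots,B_r$. This gives $G'$ with $|G'|\le2rk$. Writing $B_i'=B_i\cap G'$, we have
$$f_q(G')=f_q(G),\qquad f_q(G'\setminus B_i')=f_q(H_i),\qquad\sum_i|B_i'|\le2ark.$$
So at most $r/5$ of the sets $B_i'$ have more than $\ell=10ak$ chunks.

Partition time into $R\ell$ intervals of length $1/\ell$. If $|B_i'|\le\ell$ and $f_q(H_i)\ne f_q(G)$, then (1) and Lemma 5 give $\sum_J\iota_{G'}(B_i',J)\ge1/1764$. By Lemma 3, the number of such indices is at most
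$$1764\,aSR\ell=10a^2k^2=r/5.$$

Hence at least $3r/5$ indices have $f_q(H_i)=f_q(G)$. This holds for both choices of $G$, so $f_q(H)=f_q(\mathcal C)$. ∎

### A.5 Set disjointness

*Proof of Theorem 3(a).* We treat the version that shows absences. It implies the other, since a procedure may ignore them. Key $k$ now contributes the two chunks $(\mathsf A,k,x_k)$ and $(\mathsf B,k,y_k)$, where $x_k,y_k$ are its membership bits.

Put $L=\lceil\log_2 100R\rceil$ and $\varepsilon=(L+1)RS/N$. We show that $\varepsilon=\Omega(1)$, and may assume $\varepsilon\le1$.

**Setup.** Draw the pairs $(x_k,y_k)$ independently and uniformly from $\{00,01,10\}$. Choose a uniform key $k$ and remove its two chunks, leaving $H$. Let $W_0$ and $W_1$ be the pairs of chunks that give this key the patterns $00$ and $11$. Correctness implies $d(H\cup W_0,H\cup W_1)\ge0.2$. Applying (7) twice with $t=2$, and averaging over $(H,k)$, gives
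$$0.2\le0.04+\sum_{c\in W_0\cup W_1}\mathbb E(1-\Lambda_c)_+. \tag{9}$$

Fix one of the four choices of $c$, and let $W\in\{W_0,W_1\}$ contain it. Let $c'$ be the chunk with key $k$ and bit 0 in the other document. Set $B=\{c,c'\}$ and $G=H\cup B$. The pair $(G,k)$ is a random input and a uniform key, conditioned on an event of probability $1/3$. Lemma 3, applied to the $N$ disjoint pairs of chunks, therefore gives
$$\mathbb E\,\iota_G(B,J)\le3S/N\qquad\text{for every fixed }J. \tag{10}$$

With $N_W$ and $\mathcal P_c$ as in Lemma 6, define the following statistic of a trajectory:
$$D=\sum_{J\in\mathcal P_c}h^2\big(K_J^H(Z_J^-,N_c[J]),\,K_J^H(Z_J^-,\emptyset)\big).$$

**$D$ is small in a run on $G$.** Evaluate $D$ along a run on $G$ whose arrivals are independent of $N_W$. The law of $N_c[J]$ is that of the arrivals of $B$ in $J$, conditioned on $c'$ not arriving. This condition has probability at least $1/e$. By (5), (6) and (10),
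$$\mathbb E D\le\sum_{J\in\mathcal D}4|J|\cdot e(1+e^2)\cdot\frac{3S}N=O(\varepsilon).$$

**$D$ is small in a run on $H$.** Given $N_W$, the statistic depends on the run only through the seed and the states at the left endpoints of intervals owned by $c$. Cut time at these endpoints and at all multiples of $1/2$. The resulting partition is independent of $(H,k)$ and has at most $3R$ intervals in expectation.

By Lemma 5, (10) and Jensen's inequality, the laws of the seed and these states under $G$ and under $H$ have average distance $O(\sqrt\varepsilon)$. So in the run on $H$,
$$\Pr[D>\gamma]=O(\varepsilon/\gamma+\sqrt\varepsilon).$$

**Conclusion.** Condition on $(H,k,\omega,N_W)$. Apply the second bound of Lemma 4 to the states at the endpoints of $\mathcal P_c$, with $P$ the run on $H$ and $Q$ the run on $H+c$. Averaging gives
$$\mathbb E(1-\Lambda_c)_+=O(\varepsilon/\gamma+\sqrt\varepsilon+\sqrt\gamma).$$
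With $\gamma=\varepsilon^{2/3}$, this is $O(\varepsilon^{1/3})$. Inequality (9) then forces $\varepsilon=\Omega(1)$. ∎
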